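# A SHORT CONVERGENCE PROOF FOR NETWORKED POLICY GRADIENT PLAY IN MARKOV POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Aydın and Eksin that networked policy gradient play drives the gradient of the potential to zero in mean square. One likelihood ratio identity describes the mean update. One telescoping sum controls learning and communication together. The cube of the gradient norm then has summable increments, which settles the last iterate. The argument covers general state and action spaces, needs no initial agreement among the agents, and also gives almost sure convergence. Three examples explain the conditions that must be made explicit in the original statement.

***Index Terms*—** Markov potential games, policy gradient, consensus

## 1. INTRODUCTION

In a Markov potential game, agents share a dynamic environment and pursue separate rewards, yet their individual policy gradients form the gradient of a single function. Aydın and Eksin [1] study such games when each policy depends on the parameters of all agents. An agent knows only its own parameters, and estimates the others by averaging over a network. Their Theorem 1 states that stochastic gradient play with these estimates approaches stationarity in mean square.

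We prove this theorem from two elementary facts. The mean update is a Lipschitz function of the agents' beliefs, and equals the gradient of the potential when the beliefs are correct (Lemma 1). A weighted belief error contracts at every step, up to the movement of the parameters (Lemma 2). The potential minus the squared error then increases on average, up to summable terms, and convergence follows in a few lines (Theorem 1). The statement in [1] lists no regularity conditions, and is false without some. We use those of Zhang et al. [2], on which its gradient estimator rests. We also correct a discounting slip in its pseudocode (Remark 1).

The proof outlined in [1] uses the policy gradient theorem, unbiasedness of the estimator, and an $O(\log t/t)$ rate for the beliefs. To complete it, one also needs smoothness of the potential [2, Lemma 3.2], a bound on the bias caused by wrong beliefs, and a last-iterate argument. The standard tools for the last step are [3], its simplification [4], and the unified theorem [5]. These exclude repeated excursions of the gradient norm by contradiction, and use martingale convergence for almost sure results. Our proof needs no policy gradient theorem, belief rate, excursion argument, or martingale convergence, and it obtains unbiasedness, smoothness and the bias bound from one calculation. Aydın and Eksin also treat the problem in [6], and obtain almost sure convergence on time-varying networks without initial agreement in [7]. We therefore claim the simplification, not the conclusions, as the contribution. The full texts of [6, 7] were unavailable to us, so our comparison is with the route just described.

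The individual devices have precedents. Likelihood ratios underlie REINFORCE [8]. Weighted maximum norms like ours appear in dynamic programming [9]. Combining an objective with a disagreement penalty is common in decentralized optimization [10]. The cube is a discrete form of Tao's alternative to Barbălat's lemma [11]. A related argument for the square, under additional smoothness, is in [12, Section 4.3].

## 2. MARKOV POTENTIAL GAMES

Let $\mathcal N=\{1,\dots,N\}$ be the set of agents. The state space and the action spaces are arbitrary measurable spaces. The initial state $s_0$ has a fixed law, possibly a point mass. At time $k$ the agents take a joint action $a_k=(a_{n,k})_{n\in\mathcal N}$, agent $i$ receives $r_{i,k}=r_i(s_k,a_k)$, and the next state is drawn from a fixed kernel $\mathcal P(\cdot|s_k,a_k)$.

Agent $i$ controls block $\theta_i$ of the parameter $\theta\in\mathbb R^M$, and $\nabla_i$ is the gradient in that block. Given the state, the agents act independently. Agent $n$ uses a positive density $\pi_n(a_n|s,\theta)$ with respect to a measure that does not depend on $\theta$. For a discount factor $\gamma\in(0,1)$, the value of agent $i$ under these policies is

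$$u_i(\theta)=\sum_{k\ge0}\gamma^k\,\mathbb E\,r_{i,k}. \tag{1}$$

**Definition 1** *The game is a differentiable Markov potential game if some differentiable $u:\mathbb R^M\to\mathbb R$ satisfies $\nabla_iu=\nabla_iu_i$ for all $i\in\mathcal N$.*

The next condition is [2, Assumption 3.1], applied to each agent. All norms are Euclidean.

**Assumption 1** *The rewards satisfy $|r_i|\le R$. For all $n,s,a_n$, the score $\nabla_\theta\log\pi_n(a_n|s,\theta)$ exists, has norm at most $B$, and is $L$-Lipschitz in $\theta$.*

The potential is then bounded. Indeed, $u-u_i$ does not depend on $\theta_i$, and $|u_i|\le R/(1-\gamma)$. Changing one block at a time gives

$$|u(\theta)-u(\theta')|\le 2NR/(1-\gamma). \tag{2}$$

## 3. POLICY GRADIENT PLAY WITH NETWORKED AGENTS

Agent $i$ holds a belief $x^i\in\mathbb R^M$ about $\theta$, whose own block is exact: $x^i_i=\theta_i$. Write $x=(x^1,\dots,x^N)$, and let $\bar\theta=(\theta,\dots,\theta)$ be the profile of correct beliefs. Let $\mathbb E_x$ denote expectation when each agent $n$ plays $\pi_n(\cdot|s,x^n)$. Along a trajectory, define

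$$\psi_{i,m}(y)=\sum_{n\in\mathcal N}\nabla_i\log\pi_n(a_{n,m}|s_m,y),\qquad y\in\mathbb R^M.$$

Put $\beta=\sqrt\gamma$ and fix $q\in[\gamma,1)$. The two episode lengths are independent of each other and of the trajectory, with $\mathbb P(\mathcal T_1=m)=(1-q)q^m$ and $\mathbb P(\mathcal T_2=m)=(1-\beta)\beta^m$ for $m\ge0$. The stochastic gradient $G=(G_1,\dots,G_N)$ is

$$G_i=\frac{(\gamma/q)^{\mathcal T_1}}{1-q}\;\psi_{i,\mathcal T_1}(x^i)\sum_{\tau=0}^{\mathcal T_2}\beta^\tau r_{i,\mathcal T_1+\tau}. \tag{3}$$

The following lemma, proved in Section 7, contains all that we need about it.

**Lemma 1** *In a differentiable Markov potential game satisfying Assumption 1, $\|G\|$ is bounded by a constant independent of $x$. The mean $F(x)=\mathbb E_xG$ is Lipschitz in $x$, and $F(\bar\theta)=\nabla u(\theta)$.*

Agent $i$ receives messages from a set of neighbors $\mathcal N_i$. It gives weight $w^i_{j,l}$ to the belief of agent $l$ about block $j$.

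**Assumption 2** *The network is strongly connected. There is $\eta\in(0,1]$ such that, for $i\ne j$, the weights $(w^i_{j,l})_l$ sum to one, are at least $\eta$ on $\mathcal N_i\cup\{i\}$, and vanish elsewhere.*

**Algorithm 1** (Networked policy gradient [1]). Start from any belief profile $x_1$. For $t=1,2,\dots$:

1. Draw a fresh trajectory and fresh episode lengths under $x_t$, and compute $G_t$ by (3).
2. Set $\theta_{t+1}=\theta_t+\alpha_tG_t$ and $x^i_{i,t+1}=\theta_{i,t+1}$.
3. For $i\ne j$, set $x^i_{j,t+1}=\sum_l w^i_{j,l}\,x^l_{j,t}$.

In step 3, agent $j$ may instead send its updated block $\theta_{j,t+1}$. The proof covers both conventions.

**Remark 1** *For $q=\gamma$, (3) is the estimator of [2]. For $q=\beta$, both episode lengths have the law used in [1], and the reward at time $k$ is discounted by $\gamma^{k/2}$ across both episodes, in line with the discussion after [1, Lemma 2]. Constant factors can be absorbed in $\alpha_t$. The pseudocode in [1] instead restarts the discount in the second episode and shifts the time index by one. Read literally, it is not unbiased as claimed, and the theorem fails for it (Example 3).*

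## 4. CONVERGENCE OF NETWORKED POLICY GRADIENT PLAY

We use the standard step size condition intended in [1]. It includes $\alpha_t=c/t$.

**Assumption 3** *The step sizes are deterministic and nonnegative, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

We weight the belief errors so that a single round of averaging contracts them. Let $d_{ij}$ be the least number of moves from an agent to one of its neighbors needed to get from $i$ to $j$. Set

$$v_{ij}=1-(\eta/2)^{d_{ij}},\qquad \lambda=1-(\eta/2)^N,\qquad e_t=\max_{i\ne j}\frac{\|x^i_{j,t}-\theta_{j,t}\|}{v_{ij}},$$

with $e_t=0$ if $N=1$. Note that $v_{jj}=0$, and that $1/2\le v_{ij}\le\lambda<1$ for $i\neq j$.

**Lemma 2** *Under Assumption 2, $e_{t+1}\le\lambda e_t+2\alpha_t\|G_t\|$.*

*Proof.* Fix $i\ne j$ and write $d=d_{ij}$. Some neighbor of $i$ is at distance $d-1$ from $j$, so

$$\sum_l w^i_{j,l}v_{lj}\le1-\eta(\eta/2)^{d-1}=1-2(\eta/2)^d\le v_{ij}^2\le\lambda v_{ij}.$$

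The bound $\|x^l_{j,t}-\theta_{j,t}\|\le v_{lj}e_t$ holds for every $l$, including $l=j$. Under either convention in step 3, it follows that

$$\|x^i_{j,t+1}-\theta_{j,t+1}\|\le\sum_lw^i_{j,l}\|x^l_{j,t}-\theta_{j,t}\|+\|\theta_{j,t+1}-\theta_{j,t}\|\le\lambda v_{ij}e_t+\alpha_t\|G_t\|.$$

Divide by $v_{ij}\ge1/2$. ∎

**Theorem 1** *In a differentiable Markov potential game, under Assumptions 1–3, the iterates of Algorithm 1 satisfy $\nabla u(\theta_t)\to0$ almost surely, and*

$$\lim_{t\to\infty}\mathbb E\|\nabla u(\theta_t)\|^2=0. \tag{4}$$

*Proof.* Write $g_t=\|\nabla u(\theta_t)\|$. Every block of $x_t-\bar\theta_t$ has norm at most $e_t$. By Lemma 1, there is therefore a constant $K$ such that $\nabla u$ is $K$-Lipschitz and

$$\|G_t\|\le K,\qquad g_t\le K,\qquad\|F(x_t)-\nabla u(\theta_t)\|\le Ke_t.$$

By bounded convergence, it suffices to prove that $g_t\to0$ almost surely. By conditioning, we may take $x_1$ to be deterministic.

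*Step 1: a telescoping sum.* Taylor's inequality gives

$$\begin{aligned}\mathbb E[u(\theta_{t+1})\,|\,x_t]-u(\theta_t)&\ge\alpha_t\langle\nabla u(\theta_t),F(x_t)\rangle-K^3\alpha_t^2\\&\ge\alpha_tg_t^2-K^2\alpha_te_t-K^3\alpha_t^2.\end{aligned}$$

Lemma 2 gives $e_{t+1}^2\le\lambda^2e_t^2+4K\alpha_te_t+4K^2\alpha_t^2$. Hence $\Phi_t=u(\theta_t)-e_t^2$ satisfies

$$\begin{aligned}\mathbb E[\Phi_{t+1}\,|\,x_t]-\Phi_t&\ge\alpha_tg_t^2+(1-\lambda^2)e_t^2-(K^2+4K)\alpha_te_t-(K^3+4K^2)\alpha_t^2\\&\ge\alpha_tg_t^2-C\alpha_t^2,\end{aligned}$$

where $C=C(K,\lambda)$ comes from completing the square in $e_t$. Take expectations and sum over $t$. Since $\Phi_t\le\sup u$, which is finite by (2),

$$\mathbb E\sum_t\alpha_tg_t^2\le\sup u-\Phi_1+C\sum_t\alpha_t^2<\infty. \tag{5}$$

*Step 2: the cube.* Since $|g_{t+1}-g_t|\le K^2\alpha_t$, the mean value theorem gives

$$|g_{t+1}^3-g_t^3|\le3K^2\alpha_t(g_t+K^2\alpha_t)^2\le6K^2\alpha_tg_t^2+6K^6\alpha_t^3.$$

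By (5), the right side is almost surely summable. Thus $g_t^3$ converges, and so does $g_t$. The limit is zero because $\sum_t\alpha_tg_t^2<\infty$ while $\sum_t\alpha_t=\infty$. ∎

## 5. EXAMPLES

This section is not used in the proof. It explains the differences between our statement and the one printed in [1]. The bounds on rewards and scores are what make the estimator bounded, as [1, Lemma 2] asserts. We show that (4) can fail without the reward bound, without the Lipschitz condition, or without the correction in Remark 1. Each example has one agent, so $u=u_1$, and the state is the time index $k$.

**Example 1 (unbounded rewards).** Let the action be $\theta$ plus standard logistic noise, and let the reward equal the action. The score $\tanh((a-\theta)/2)$ is bounded and Lipschitz, but $u'\equiv1/(1-\gamma)$.

**Example 2 (a bounded continuous score that is not Lipschitz).** Let $a\in\{0,1\}$, with reward $a$ at time $0$ and zero afterwards. Action $1$ has probability $e^{h(\theta)}$, where

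$$h(\theta)=-1+\frac{\sin(\omega_n\theta)}{\omega_n}\ \text{ on }[n,n+1],\qquad\omega_n=2\pi\cdot2^{n^2},\quad n\in\mathbb Z.$$

Then $h$ is $C^1$, $-2\le h\le-1/2$, $|h'|\le1$, and $u=e^h$. Take $\alpha_t=(1-q)2^{-b}$ in the block $2^b\le t<2^{b+1}$, for $b\ge0$. The parameter moves by $2^{-b}h'(\theta_t)$ if $\mathcal T_1=0$ and $a_0=1$, and otherwise stays put. The indicators of these events can be coupled to dominate independent Bernoulli variables $\xi_t$ of mean $c=(1-q)e^{-2}$.

Let $S_b$ be the sum of the averages of $\xi_t$ over the blocks before $b$. The strong law gives $S_b/b\to c$. So for a large integer $\theta_1$, with probability at least $1/2$, we have $\theta_1+S_b\ge\sqrt b+1$ for all $b$. Now $h'=1$ at every point of $2^{-b}\mathbb Z$ that is at least $\sqrt b+1$. On this event, induction shows that $\theta_t$ is such a point throughout block $b$. Hence $u'(\theta_t)\ge e^{-2}$ for all $t$, and (4) fails.

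**Example 3 (restarting the discount).** Take $q=\beta$ and omit the factor $(\gamma/q)^{\mathcal T_1}$ from (3). Let $a\in\{0,1\}$, where action $1$ has probability $p(\theta)=1/(1+e^{-\theta})$. The reward is $a$ at time $1$, $-a/\beta$ at time $2$, and zero otherwise. Then $u=\gamma(1-\beta)p$. With or without the index shift, the mean update is proportional to $(\beta-\beta^2/\beta)p'=0$. Thus $\theta_t$ is an $L^2$-bounded martingale. It has a finite limit, at which $u'>0$, so (4) fails.

## 6. CONCLUSION

The convergence theorem of [1] reduces to a Lipschitz mean update and a one-step contraction of the belief error. Subtracting the squared error from the potential absorbs the bias caused by wrong beliefs. Cubing the gradient norm turns the resulting summability into convergence of the last iterate's gradient to zero, both almost surely and in mean square.

## 7. APPENDIX

### 7.1. Proof of Lemma 1

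Since $\gamma\le q$, (3) gives $\|G_i\|\le NBR/((1-q)(1-\beta))$.

Fix $i$, and average (3) over the episode lengths. The term $\psi_{i,m}(x^i)\,r_{i,m+\tau}$ receives weight $\gamma^m\beta^\tau\,\mathbb P(\mathcal T_2\ge\tau)=\gamma^{m+\tau}$. Grouping this absolutely convergent series by $k=m+\tau$ yields

$$F_i(x)=\sum_{k\ge0}\gamma^k\,\mathbb E_xf_k(x^i),\qquad f_k(y)=r_{i,k}\sum_{m=0}^k\psi_{i,m}(y). \tag{6}$$

Put $c_k=(k+1)N$. On every trajectory, $f_k$ is bounded by $c_kBR$ and is $c_kLR$-Lipschitz.

The initial law and the transition kernel do not depend on $x$. Hence the law of $(s_0,a_0,\dots,s_k,a_k)$ under $x$ has density

$$\ell_k(x)=\prod_{m=0}^k\prod_{n\in\mathcal N}\frac{\pi_n(a_{n,m}|s_m,x^n)}{\pi_n(a_{n,m}|s_m,0)}$$

with respect to its law under $x=0$. We have $\ell_k(0)=1$ and $\|\nabla\log\ell_k\|\le c_kB$. So $\nabla\ell_k=\ell_k\nabla\log\ell_k$ is bounded on bounded sets of $x$, uniformly over trajectories. For any bounded real function $f$ of $(s_0,a_0,\dots,s_k,a_k)$, we may therefore differentiate $\mathbb E_xf=\mathbb E_0[f\ell_k(x)]$ under the integral:

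$$\nabla_x\mathbb E_xf=\mathbb E_x[f\,\nabla\log\ell_k(x)]. \tag{7}$$

Both remaining claims follow from (7).

First, $x\mapsto\mathbb E_xf$ is Lipschitz with constant $c_kB\sup|f|$. Taking inner products with unit vectors extends this to vector-valued $f$. Changing first the argument of $f_k$ and then the law, we obtain

$$\|\mathbb E_xf_k(x^i)-\mathbb E_zf_k(z^i)\|\le(c_kLR+c_k^2B^2R)\|x-z\|$$

for any belief profiles $x$ and $z$. These constants are summable against $\gamma^k$, so $F$ is Lipschitz by (6).

Second, the gradient of $\theta\mapsto\log\ell_k(\bar\theta)$ in block $i$ is $\sum_{m\le k}\psi_{i,m}(\theta)$. The chain rule and (7), with $f=r_{i,k}$, give $\nabla_i\mathbb E_{\bar\theta}\,r_{i,k}=\mathbb E_{\bar\theta}f_k(\theta)$. The series (6) converges uniformly, so (1) may be differentiated term by term. Thus $F_i(\bar\theta)=\nabla_iu_i(\theta)=\nabla_iu(\theta)$. ∎
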